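\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 2$'$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\Dist}{\mathrm{Dist}}

\title{When Bilevel Node Weighting Loses to Both Local Training and Equal Weights: Sharp Rates in the Statistical Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Lin, Street and Baek proposed tuning the weights of $K$ federated nodes on $m$ validation points by bilevel optimization. They argued that this beats both local training and equal weights when some nodes share the target distribution and a statistical distance $G$ is small. We determine the worst-case excess risk of their estimator under their assumptions, up to constants when $G$ is unrestricted and, for large training sets, up to logarithms for every $G$. As $G$ grows, the risk is first linear in $G$, then flat, then of order $G^{2/3}$, and then flat again. It never improves on the better of the two baselines by more than a constant, and it can be of order $m^{-1/2}$ on an instance where both baselines achieve $O(1/m)$. Without identical neighbors, we show that the exponent $1/4$ on the training size in their general bound is optimal among dimension-free bounds.
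\end{abstract}

\section{Introduction}
In federated learning (FL), a node with little data can train alone, pool its data with everyone, or try to learn which nodes are useful. Huang, Lin, Street and Baek~\cite{huang} take the third route and let a validation set choose a weight for each node. Only $K$ numbers are fitted to the validation set, so one might expect this to be at least as safe as fitting the whole model to it. We show that this expectation is false, and we quantify by how much.

Let $\Theta$ be a compact convex subset of a Euclidean space and $l(\theta;z)$ a loss. Node $k\in\cK=\{1,\dots,K\}$ holds $n=n_{\rm train}$ points from $p_k$, and a center holds $m=n_{\rm valid}\le n$ validation points from the target $p_0$. All points are independent. For $k=0,\dots,K$, let $L_k$ and $\wh L_k$ be the population and empirical losses. The aim is to make the excess risk
\[
\cE(\theta):=L_0(\theta)-L_0(\theta^*),\qquad \theta^*\in\argmin_{\theta\in\Theta}L_0(\theta),
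\]
small. For $w$ in the capped simplex $\Delta_K^b=\{w\in[0,b]^K:\sum_kw_k=1\}$, put
\[
\wh\theta(w)=\argmin_{\theta\in\Theta}\sum_{k\in\cK}w_k\wh L_k(\theta),\qquad
\theta(w)=\argmin_{\theta\in\Theta}\sum_{k\in\cK}w_kL_k(\theta).
\]
The \emph{bilevel estimator} of~\cite{huang} is
\begin{equation}\label{eq:bo}
\wh\theta:=\wh\theta(\wh w),\qquad \wh w\in\argmin_{w\in\Delta_K^b}\wh L_0(\wh\theta(w)).\tag{$\wh{\rm P}$}
\end{equation}
Its two baselines are \emph{local training}, which minimizes $\wh L_0$ over $\Theta$, and \emph{equal weights}, $w_k=1/K$. Heterogeneity is measured by the \emph{statistical distance}
\begin{equation}\label{eq:G}
\max_{\theta\in\Theta}\Big(\sum_{k\in\cK}\big(L_k(\theta)-L_0(\theta)\big)^2\Big)^{1/2},
\end{equation}
and $G$ denotes an upper bound on it.

Our \emph{main contribution} is a family of hard instances for \eqref{eq:bo}, together with upper bounds that match them. For instance, suppose that the Lipschitz and strong convexity constants are of order one, that $K\ge m$, and that some nodes have distribution $p_0$. For large $n$, the worst-case risk of \eqref{eq:bo} is then, up to logarithms,
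\[
\min\Big\{G\sqrt b,\ \ \frac1m+\frac{\min\{1,G\}^{2/3}}{\sqrt m}\Big\}.
\]
Under the same assumptions, local training achieves $O(1/m)$ and equal weights achieve $O(G/\sqrt K)$.

\section{Related Work}
Our starting point is~\cite{huang}, which builds on the analysis of weighted training in~\cite{chen}. At a fixed confidence level, its Theorem~1 bounds $\cE(\wh\theta)$ by a multiple of
\begin{equation}\label{eq:old1}
\Big(\frac{\nu}{m}\Big)^{1/2}+\frac{\ell_0}{\sqrt\mu}\Big(\frac{(\nu+K)Kb^2}{n}\Big)^{1/4},
\end{equation}
where $\nu$ is a covering exponent of the loss class, and $\ell_0$ and $\mu$ are the Lipschitz and strong convexity constants. Given identical neighbors and an error bound with exponent $r$, its Theorem~2 and Corollary~1 give
\begin{equation}\label{eq:old2}
O\big(n^{-1/2}+G\,(m^{-1/(2r)}+n^{-1/(4r)})\big).
\end{equation}
No lower bound is proved there. We go beyond these results in three ways. First, we find the exact rate with identical neighbors. Second, we find the true dependence on $G$, with no error bound condition. Third, we show that $\nu$ and $K$ can be removed from \eqref{eq:old1}, after which neither exponent can be improved.

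Mansour et al.~\cite{mansour} study the same estimator and obtain a selection cost of $\widetilde O(\sqrt{K/m})$ for strongly convex losses. Their $\Omega(\sqrt{K/m})$ lower bound does not fix the Lipschitz and strong convexity constants. Feng and Simon~\cite{feng} bound the cost of tuning many penalties in regression. Other methods derive the weights from estimated distances between distributions~\cite{konstantinov,fermanian}. The minimax results in~\cite{alternative,chakraborty} concern the best possible estimator when heterogeneity is measured between parameters. In particular, \cite{alternative} shows that one of the two baselines is essentially optimal in that model. None of these works shows that tuning the weights can be worse than both baselines.

Our tools come from stochastic convex optimization. Shalev-Shwartz et al.~\cite{ssss} prove the $1/m$ rate for exact empirical minimizers of strongly convex losses, and a square-root bound for approximate minimizers. Feldman~\cite{feldman} makes empirical minimizers fail by using exponentially many disjoint penalized regions, one of which the sample misses. We borrow this device. Burla and Livni~\cite{burla} force every empirical minimizer to fail. In our instances the empirical minimizer over $\Theta$ is good, and the failure is caused by restricting the search to $\{\wh\theta(w)\}$. For the upper bounds we follow Carmon, Livni and Yehudayoff~\cite{carmon} in exploiting the nonnegativity of Bregman divergences. The new ingredients are a convex coupling that makes \eqref{eq:bo} choose a penalized region, and a cover of $\{\theta(w)\}$ in Bregman divergence whose size is controlled by $G$.

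\section{Generalization Performance}
We use the assumptions of~\cite{huang}.

\begin{assumption}[Regularity]\label{as:1}
For every $z$, the function $l(\cdot;z)$ maps $\Theta$ to $[0,1]$ and is $\mu$-strongly convex. Its gradient has norm at most $\ell_0$ and is $\ell_1$-Lipschitz, and its Hessian is Lipschitz.
\end{assumption}

In~\cite{huang} some of these properties are imposed on the empirical losses. We read them as holding for every possible data set, which is the same as holding for every $z$. Let $F(w)=L_0(\theta(w))$ and $\mathcal W^*=\argmin_{w\in\Delta_K^b}F(w)$.

\begin{assumption}[Learnability]\label{as:2}
Every $w\in\mathcal W^*$ has $\theta(w)=\theta^*$.
\end{assumption}

\begin{assumptionprime}[Identical neighbors]
A set $\cJ\subsetneq\cK$ of $J$ nodes has $p_k=p_0$, and $\mathcal W^*$ consists of the points of $\Delta_K^b$ supported on $\cJ$.
\end{assumptionprime}

\begin{assumption}[Error bound]\label{as:3}
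For some $C_r>0$ and $r\ge1$, every $w\in\Delta_K^b$ satisfies $\Dist(w,\mathcal W^*)\le C_r(F(w)-\min F)^{1/r}$, where $\Dist$ is Euclidean distance.
\end{assumption}

Assumption~2$'$ implies Assumption~\ref{as:2} and forces $b\ge1/J$. The covering assumption of~\cite{huang} holds at all scales at most one with $\nu=\dim\Theta$, because the loss is Lipschitz. We allow any finite dimension, any Hessian Lipschitz constant and any $C_r$.

Fix $K,J,b,m,n,\ell_0,\ell_1,\mu$. Let $\cR'(G)$ be the supremum of $\E\,\cE(\wh\theta)$ over instances that satisfy Assumptions~\ref{as:1}, 2$'$ and~\ref{as:3} with $r=2$ and have statistical distance at most $G$. Let $\cR$ be the supremum under Assumptions~\ref{as:1} and~\ref{as:2} only. All results hold however ties in \eqref{eq:bo} are broken. Write
\[
\kappa=\frac{\ell_0^2}{\mu},\qquad \chi=\frac{\ell_1}{\mu},\qquad \bar\chi=\min\{\chi,\sqrt m\},\qquad
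\varphi(u)=\begin{cases}u\log(e/u),&u\le1,\\1,&u>1.\end{cases}
\]
The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants. For a large absolute constant $C_0$, the lower bounds assume
\begin{equation}\label{eq:regime}
1/J\le b\le 1,\qquad K\ge3J,\qquad n\ge C_0m\log(eJ),\qquad \chi\ge C_0,\qquad \kappa\le\sqrt m .
\end{equation}
The last condition only keeps the loss in $[0,1]$. The upper bounds use neither \eqref{eq:regime} nor Assumption~\ref{as:3}. Proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Rate with unrestricted statistical distance]\label{thm:1}
Under \eqref{eq:regime},
\[
\cR'(\infty)\asymp\frac{\kappa}{m}\Big(1+\bar\chi\,\varphi(K/m)\Big).
\]
\end{theorem}

Local training has risk at most $4\kappa/m$ (Proposition~\ref{prop:base} in Appendix~\ref{app:base}). So \eqref{eq:bo} matches this guarantee exactly when $\bar\chi\varphi(K/m)=O(1)$. If $\ell_1$ is unrestricted, as it is in \eqref{eq:old1} and \eqref{eq:old2}, the threshold is $K\asymp\sqrt m/\log m$. Within \eqref{eq:regime}, neither more training data, nor more identical neighbors, nor a smaller cap changes the rate. Both baselines can win on the same instance.

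\begin{corollary}\label{cor:1}
Suppose \eqref{eq:regime} holds, $K\ge m$ and $\chi\ge\sqrt m$. Some instance satisfying Assumptions~\ref{as:1}, 2$'$ and~\ref{as:3} with $r=2$ has expected excess risk
\[
\le\frac{\kappa}{nK}\ \text{ for equal weights},\qquad
\le\frac{4\kappa}{m}\ \text{ for local training},\qquad
\ge\frac{c\kappa}{\sqrt m}\ \text{ for \eqref{eq:bo}}.
\]
If $\kappa=1$, $K=3J=3m$ and $b=2/m$, then $C_r$ can be made an absolute constant, at the price of replacing the first bound by $2/m$.
\end{corollary}

A small statistical distance acts by reducing the effective number of nodes.

\begin{theorem}[Rate as a function of the statistical distance]\label{thm:2}
For $G>0$ define
\[
K_G=\min\Big\{K,\ m,\ \Big(\frac{Gm^2}{\kappa\bar\chi}\Big)^{2/3}\Big\},\qquad
\Psi(G)=\min\Big\{G\sqrt b,\ \frac\kappa m\Big(1+\frac{\bar\chi K_G}{m}\Big)\Big\}.
\]
Under \eqref{eq:regime},
\[
c\,\Psi(G)\ \le\ \cR'(G)\ \le\ C\log^2(2Km)\,\Psi(G)+C\kappa\sqrt{\frac{K\log(2n)}{n}} .
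\]
\end{theorem}

For $\kappa=b=1$, $\chi\ge\sqrt m$ and $K\ge m$, there are four regimes.
\begin{center}
\begin{tabular}{ccccc}
\toprule
range of $G$ & $(0,m^{-1}]$ & $[m^{-1},m^{-3/4}]$ & $[m^{-3/4},1]$ & $[1,\infty)$\\
\midrule
order of $\Psi(G)$ & $G$ & $m^{-1}$ & $G^{2/3}m^{-1/2}$ & $m^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Equal weights have risk at most $2G/\sqrt K+\kappa/\sqrt{nK}$ by Proposition~\ref{prop:base}, while $\Psi(G)\ge\min\{G/\sqrt K,\kappa/m\}$. Hence, for large $n$, no value of $G$ gives \eqref{eq:bo} a better worst-case rate than both baselines.

\begin{remark}
This does not contradict \eqref{eq:old2}, but it changes its interpretation. The comparison in~\cite{huang} uses an $m^{-1/2}$ bound for local training, and lets $G\to0$ while treating $C_r$ and $K$ as constants. No sequence of instances does this. To see why, let $w$ be uniform on $\cK$ and $\varrho=\Dist(w,\mathcal W^*)\ge1/K$. Proposition~\ref{prop:base} gives $F(w)-\min F\le2G\varrho$, so Assumption~\ref{as:3} implies $2GC_r^r\ge\varrho^{r-1}\ge K^{1-r}$.
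\end{remark}

Without identical neighbors, the training error is amplified in the same way as the validation error.

\begin{theorem}[Rate without identical neighbors]\label{thm:3}
Let $\tau=\max\{1/m,\sqrt{b/n}\}$ and $\chi_\tau=\min\{\chi,\tau^{-1/2}\}$. Then
\[
\cR\lesssim\kappa\tau\big(1+\chi_\tau\varphi(K/m)\big)\lesssim\kappa\big(m^{-1/2}+(b/n)^{1/4}\big).
\]
Suppose also that $J=1/b$ is an integer, that \eqref{eq:regime} holds and that $\kappa\le\tau^{-1/2}$. Then
\[
\cR\gtrsim\kappa\tau\Big(1+\chi_\tau\frac Km\log\frac{e}{K\tau}\Big)\ \text{ if }K\le\frac1\tau,
\qquad\quad
\cR\gtrsim\kappa\tau\chi_\tau\ \text{ if }K\ge\frac{17^m}{b}.
\]
\end{theorem}

Thus $\kappa(m^{-1/2}+(b/n)^{1/4})$ is the best bound free of $K$, $\nu$ and $\ell_1$, and it has both exponents of \eqref{eq:old1}. The exponent $1/4$ already appears with few nodes. If $\kappa=b=1$, $\chi\ge\sqrt m$, $K=m^{3/4}$ and $m^{3/2}\le n\le m^2$, then $\cR$ equals $(mn)^{-1/4}$ up to a logarithm.

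\section{Construction of the Hard Instances}\label{sec:hard}
The parameter has three blocks, $\theta=(t,x,y)$. The weights steer $t$, and $t$ steers $x$ into one of exponentially many traps. Every trap is costly for $L_0$, but the validation set is likely to miss one. The scalar $y$ is a bait: validation rewards a large $y$, and no choice of weights delivers it unless $x$ is in a trap.

We use two types of instance, with $y$ restricted to an interval $Y$ and with an offset $\delta$.
\begin{itemize}
\item \textbf{Type I:} $\tau=1/m$, $Y=[-1,1]$ and $\delta=1/(10\sqrt{nK})$.
\item \textbf{Type II:} $\tau=\sqrt{b/n}\ge1/m$, $J=1/b$, $Y=[-1,0]$ and $\delta=1$.
\end{itemize}
Fix integers $d\ge1$ and $q\ge16$ and a number $\Lambda\ge0$. Set $\sigma=10\tau^{-1/2}$ and $p=\min\{\frac12,\frac{d\log q}{8m}\}$. The domain consists of $t\in[-1,1]^d$, of $x=(x_1,\dots,x_d)$ with each $x_j$ in the unit ball of $\mathbb R^q$, and of $y\in Y$. We use the inner product
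\[
\langle\theta,\theta'\rangle=\frac1d\sum_jt_jt_j'+\frac1d\sum_jx_j\cdot x_j'+yy',
\]
which is the standard one after rescaling coordinates. In particular $\|t\|,\|x\|\le1$.

\paragraph{Traps.}
Choose greedily a code $\mathcal C\subset\{1,\dots,q\}^d$ whose words pairwise agree in at most $d/2$ places. Each word excludes at most $2^dq^{d/2}$ words, so $|\mathcal C|\ge q^{d/4}$. For $i\in\mathcal C$ let $t^i=i/q$ and $x^i=(e_{i_1},\dots,e_{i_d})$. For $\xi\in\{0,1\}^{\mathcal C}$ let
\[
\psi_\xi(x)=\sum_{i\in\mathcal C}\xi_i\big(10\langle x^i,x\rangle-9\big)_+^3,\qquad\psi=\psi_{(1,\dots,1)}.
\]
Distinct words satisfy $\|x^i+x^{i'}\|\le\sqrt3<1.8$, so at most one term is nonzero at any point of the domain. Therefore
\begin{equation}\label{eq:psi}
0\le\psi_\xi\le1,\quad\|\nabla\psi_\xi\|\le30,\quad0\preceq\nabla^2\psi_\xi\preceq600I,\quad\psi_\xi(x^i)=\xi_i,\quad\psi_\xi(x)=0\text{ if }\|x\|\le0.9.
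\end{equation}
Let $\gamma(u)=\sum_{h=1}^q(1-4(qu-h)^2)_+^3\,e_h$ and $\Gamma(t)=(\gamma(t_1),\dots,\gamma(t_d))$. The terms of $\gamma$ are nonzero on disjoint intervals, so $|\gamma|\le1$, $|\gamma'|\le12q$ and $|\gamma''|\le24q^2$. Moreover $\Gamma(t^i)=x^i$, and $\Gamma$ vanishes near $0$.

\paragraph{Nodes.}
We identify a data point with its loss function. A node in $\cJ$ draws
\[
\tfrac12\|\theta\|^2+\Lambda\psi_\xi(x)-\sigma sy,
\]
where the $\xi_i$ are independent Bernoulli$(p)$ variables and $s$ is an independent uniform sign. In type~I the target has this same law. In type~II the target has the same law of $\xi$, but $s=1$.

Let $P=\max\{d,\lceil1/b\rceil\}$. There are $P$ pairs of \emph{steering nodes}, each with a deterministic loss
\[
\Phi_a(\theta)=2\cdot10^6q^2\big(\tfrac12\|t\|^2-\langle a,t\rangle\big)+5000\,\|x-\Gamma(t)\|^2+\big(y+\delta-\psi(x)\big)^2 .
\]
Split the pairs into $d$ groups of sizes $P_j\ge P/(2d)$. The two nodes of a pair in group $j$ have $a=\pm(P/P_j)e_j$. Then $\|a\|\le2\sqrt d$ and $|\langle a,t\rangle|\le2$. Giving these two nodes the weights $(1\pm t^i_j)/(2P)\le b$, for every pair, makes the inner objective equal to $\Phi_{t^i}$. Consequently
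\begin{equation}\label{eq:reach}
\theta^i:=(t^i,x^i,1-\delta)\in\{\wh\theta(w):w\in\Delta_K^b\}\qquad\text{for every }i\in\mathcal C.
\end{equation}
All remaining nodes are \emph{fillers}, with the deterministic loss $\frac12\|\theta\|^2+\Lambda p\,\psi(x)+\delta y$.

\paragraph{Scaling.}
For $\alpha>0$, dilate the domain by $\sqrt{\alpha/\mu}$ and replace each loss $f$ by $\frac12+\alpha f(\sqrt{\mu/\alpha}\,\cdot)$. This multiplies excess risks and the statistical distance by $\alpha$.

\begin{proposition}\label{prop:hard}
There are absolute constants $C_1\ge1$ and $0<c_1\le1/101$ with the following property. Assume \eqref{eq:regime}, put $\Lambda=\min\{\chi,\tau^{-1/2}\}/C_1$, and suppose
\[
\kappa\le\tau^{-1/2},\qquad d\le K/3,\qquad q^2\le\chi/C_1,\qquad q^4d\tau\le2^{16},\qquad 0<\alpha\le c_1\kappa\tau .
\]
\begin{enumerate}
\item[(a)] The instance satisfies Assumption~\ref{as:1}.
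\item[(b)] Type I satisfies Assumptions~2$'$ and~\ref{as:3} with $r=2$. Type II satisfies Assumption~\ref{as:2}.
\item[(c)] With probability at least $1/25$, every solution of \eqref{eq:bo} has $\cE(\wh\theta)\ge0.4\,\alpha(1+\Lambda p)$.
\item[(d)] In type I, equal weights have expected excess risk at most $\kappa/(nK)$. If also $q=16$, the statistical distance is at most $C\alpha\sqrt P\,(1+\Lambda p)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hard}. We take $C_0\ge256C_1$, so that $q=16$ always satisfies $q^2\le\chi/C_1$.

\section{Conclusion}
We determined the worst-case risk of bilevel node weighting with identical neighbors, including its dependence on the statistical distance. The method can still win on particular instances, as the experiments in~\cite{huang} show, but a guarantee of this requires further assumptions. Our lower bounds concern exact solutions of \eqref{eq:bo}, and their dimension and Hessian Lipschitz constant may grow with $m$. The rates with those two quantities fixed remain open, as does the range $1/\tau<K<17^m/b$ in Theorem~\ref{thm:3} when $\tau>1/m$.

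\appendix
\section{Properties of the Hard Instances}\label{app:hard}
We prove Proposition~\ref{prop:hard}, working before scaling unless $\alpha$ appears. There are enough nodes for the construction because $J\le K/3$ and $P\le K/3$.

\paragraph{Part (a).}
We use $2\|u-v\|^2\ge\|u\|^2-2\|v\|^2$. In a direction $(\dot t,\dot x,\dot y)$, the second derivative of $\|x-\Gamma(t)\|^2$ is
\[
2\|\dot x-\Gamma'(t)\dot t\|^2-\frac2d\sum_j(x_j-\gamma(t_j))\cdot\gamma''(t_j)\,\dot t_j^2\ \ge\ \|\dot x\|^2-384q^2\|\dot t\|^2 .
\]
Since $|y+\delta-\psi|\le2$, the second derivative of $(y+\delta-\psi(x))^2$ is
\[
2(\dot y-\langle\nabla\psi,\dot x\rangle)^2-2(y+\delta-\psi)\nabla^2\psi[\dot x,\dot x]\ \ge\ \dot y^2-4200\|\dot x\|^2 .
\]
Hence $\Phi_a$ is $1$-strongly convex. The other losses are $1$-strongly convex by \eqref{eq:psi}.

The same formulas bound all Hessians by $C(q^2+\Lambda)$, which is at most $\chi$ if $C_1$ is large. All losses are $C^2$ and piecewise polynomial, so their Hessians are Lipschitz. Their absolute values and gradient norms are at most $C(\sigma+\Lambda+q^2\sqrt d)\le C'\tau^{-1/2}$. After scaling, the Hessians lie between $\mu I$ and $\ell_1I$, the gradient norms are at most $C'\sqrt{\mu\alpha/\tau}\le C'\sqrt{c_1}\,\ell_0$, and $|l-\frac12|\le C'c_1\kappa\sqrt\tau\le C'c_1$. A small $c_1$ proves (a).

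\paragraph{The bait coordinate.}
Given $w$, let $\beta_1$ and $\beta_2$ be the total weights of the steering nodes and the fillers, and let $\beta=\beta_1+\beta_2$. Let $\bar s_k$ be the average of $s$ in data set $k$. With $t$ and $x$ fixed, the inner objective is quadratic in $y$. So $\wh\theta(w)=(t,x,y)$ satisfies
\begin{equation}\label{eq:y}
y=\mathrm{Proj}_Y\left(\frac{\sigma\sum_{k\in\cJ}w_k\bar s_k+2\beta_1(\psi(x)-\delta)-\beta_2\delta}{1+\beta_1}\right).
\end{equation}
The same identity holds for $\theta(w)$, with every $\bar s_k$ replaced by $0$.

\paragraph{Part (b).}
In both types $\theta^*=0$ and
\begin{equation}\label{eq:exc}
\cE(\theta)\ge\tfrac12\|\theta\|^2+\Lambda p\,\psi(x).
\end{equation}
Weights supported on $\cJ$ give $\theta(w)=0$. Since $\theta^*$ is unique, Assumption~\ref{as:2} follows.

In type I, either $\theta(w)$ has $\|x\|>0.9$, or $\psi(x)=0$ and \eqref{eq:y} gives $|y|\ge\delta\beta/2$. In both cases $F(w)-\min F\ge\delta^2\beta^2/8$, which proves Assumption~2$'$. As $Jb\ge1$, the mass $\beta$ can be moved onto $\cJ$ within the cap. So $\Dist(w,\mathcal W^*)\le\sqrt2\beta$, and Assumption~\ref{as:3} holds with $r=2$.

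\paragraph{Part (c).}
Let $\bar s=J^{-1}\sum_{k\in\cJ}\bar s_k$, and consider three events.
\begin{itemize}
\item[$E_1$:] Some $i\in\mathcal C$ has $\xi_i=0$ at all $m$ validation points.
\item[$E_2$:] $\sigma|\bar s_k|\le1/2$ for all $k\in\cJ$.
\item[$E_3$:] $\bar s_0\ge1/(2\sqrt m)$ in type I, and $\bar s\le-\tau/2$ in type II.
\end{itemize}
Each word is missed independently with probability $(1-p)^m\ge e^{-2pm}\ge1/|\mathcal C|$, so $\Pr(E_1)\ge1/2$. Since $\sigma^2\le100m$, Hoeffding's inequality gives $\Pr(E_2^c)\le2Je^{-n/(800m)}\le1/100$ for large $C_0$. An average $X$ of independent signs is symmetric and has $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality therefore gives $\Pr(X\ge\frac12\sqrt{\E X^2})\ge3/32$, so $\Pr(E_3)\ge3/32$. Finally, $E_1$ is independent of the signs. All three events hold with probability at least $\frac12(\frac3{32}-\frac1{100})>\frac1{25}$.

Assume they hold. Write $\wh\theta=(\wh t,\wh x,\wh y)$ and take $i$ from $E_1$. By \eqref{eq:reach} and the optimality of $\wh w$,
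\begin{equation}\label{eq:compare}
-\sigma\bar s_0\wh y\le\wh L_0(\wh\theta)\le\wh L_0(\theta^i)=\tfrac12\|\theta^i\|^2-\sigma\bar s_0(1-\delta).
\end{equation}
Suppose for contradiction that $\psi(\wh x)\le1/2$.

In type I, $\sigma\bar s_0\ge5$ and $\|\theta^i\|^2\le3$, so \eqref{eq:compare} gives $\wh y\ge0.7-\delta>1/2$. But by $E_2$ the numerator in \eqref{eq:y} is at most $\frac12(1-\beta_1)+\beta_1$, so $\wh y\le1/2$.

In type II, $\bar s_0=\delta=1$ and $\|\theta^i\|^2\le2$, so \eqref{eq:compare} gives $\wh y\ge-1/\sigma$. The numbers $b-\wh w_k$ for $k\in\cJ$ are nonnegative and sum to $\beta$. Hence
\[
\sigma\sum_{k\in\cJ}\wh w_k\bar s_k=\sigma\bar s-\sigma\sum_{k\in\cJ}(b-\wh w_k)\bar s_k\le\sigma\bar s+\beta/2 .
\]
The numerator in \eqref{eq:y} is then at most $\sigma\bar s+\beta/2-\beta\le-\sigma\tau/2=-50/\sigma$. This gives $\wh y\le\max\{-1,-25/\sigma\}<-1/\sigma$.

Both cases are contradictory, so $\psi(\wh x)>1/2$. Then $\|\wh x\|>0.9$, and \eqref{eq:exc} proves (c).

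\paragraph{Part (d).}
The steering vectors sum to zero, and $\Gamma$ and every $\psi_\xi$ vanish near $0$. With equal weights, the gradient of the inner objective in $(t,x)$ therefore vanishes at every point $(0,0,y)$, so the minimizer has this form. By \eqref{eq:y}, $|y|\le|\frac\sigma K\sum_{k\in\cJ}\bar s_k|+\delta$. The expected excess risk after scaling is
\[
\frac\alpha2\,\E y^2\le\alpha\Big(\frac{\sigma^2J}{nK^2}+\delta^2\Big)\le\frac{101c_1\kappa}{nK}\le\frac\kappa{nK}.
\]
If $q=16$, each of the $2P$ steering nodes has $|L_k-L_0|\le C(1+\Lambda p)$. Each filler has $|L_k-L_0|\le\delta\le K^{-1/2}$. Summing the squares bounds \eqref{eq:G} as claimed.\qed

\section{Technical Lemmas}\label{app:lemmas}
Here Assumption~\ref{as:1} holds, although the range of the loss is never used. Replacing $l(\theta;z)$ by $\kappa^{-1}l(\ell_0\theta/\mu;z)$, we assume $\ell_0=\mu=1$ and $\ell_1=\chi$. This divides $\cE$ and $G$ by $\kappa$. Strong convexity and the gradient bound then give $\mathrm{diam}\,\Theta\le2$.

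Let $T(u)=\min\{\chi u,\sqrt u\}$, which is increasing and concave. The Bregman divergence
\[
B_z(\theta,\theta')=l(\theta;z)-l(\theta';z)-\langle\nabla l(\theta';z),\theta-\theta'\rangle
\]
is $2$-Lipschitz in $\theta$ and satisfies
\begin{equation}\label{eq:breg}
\tfrac12\|\theta-\theta'\|^2\le B_z(\theta,\theta')\le2T(\|\theta-\theta'\|^2).
\end{equation}
Write $\E_0$ and $\wh\E_0$ for the means under $p_0$ and over the validation set. Put $B=\E_0B_z$ and $\wh B=\wh\E_0B_z$.

If $\theta$ and $\theta'$ minimize $Q$ and $Q'$ over $\Theta$, and $Q'$ is $1$-strongly convex, then
\begin{equation}\label{eq:pert}
\|\theta-\theta'\|\le\|\nabla Q'(\theta)-\nabla Q(\theta)\|.
\end{equation}
Indeed, $\|\theta-\theta'\|^2\le\langle\nabla Q'(\theta)-\nabla Q'(\theta'),\theta-\theta'\rangle\le\langle\nabla Q'(\theta)-\nabla Q(\theta),\theta-\theta'\rangle$ by the two optimality conditions.

\begin{lemma}\label{lem:train}
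Every fixed $w$ satisfies $\E\|\wh\theta(w)-\theta(w)\|^2\le\|w\|^2/n$. Moreover, $\Delta:=\sup_w\|\wh\theta(w)-\theta(w)\|$ satisfies $\E\Delta\lesssim\sqrt{K\log(2n)/n}$.
\end{lemma}
\begin{proof}
By \eqref{eq:pert}, the distance is at most $X_w=\|\sum_kw_k(\nabla\wh L_k-\nabla L_k)(\theta(w))\|$. Independence gives $\E X_w^2\le\|w\|^2/n$. A point of node $k$ changes $X_w$ by at most $2w_k/n$, so McDiarmid's inequality gives $\Pr(X_w>n^{-1/2}+v)\le e^{-nv^2/2}$. Again by \eqref{eq:pert}, both $\wh\theta(\cdot)$ and $\theta(\cdot)$ are $1$-Lipschitz with respect to $\|\cdot\|_1$. A union bound over a $1/n$-net of the simplex in that norm, of size at most $(3n)^K$, finishes the proof.
\end{proof}

The next lemma reduces the problem to covering the reachable models in Bregman divergence. Let $\tau=1/m$ under Assumption~2$'$, and $\tau=\max\{1/m,\sqrt{b/n}\}$ under Assumption~\ref{as:2}.

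\begin{lemma}\label{lem:valid}
We have $\E\,\cE(\wh\theta)\lesssim T(\tau)$. Further, let $\cN\subset\Theta$ have at most $N$ points and depend only on the training data, and let $\varepsilon=\sup_w\min_{\theta'\in\cN}B(\wh\theta(w),\theta')$. Then
\[
\E\,\cE(\wh\theta)\lesssim\tau+T(\tau)\frac{\log N}{m}+\E\varepsilon .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: localization.} There is a fixed $w^*$ for which $\theta^\circ=\wh\theta(w^*)$ satisfies $\E\,\cE(\theta^\circ)\le4\tau$. Under Assumption~2$'$, take $w^*$ uniform on $\cJ$ and use Proposition~\ref{prop:base}(i). Under Assumption~\ref{as:2}, take $w^*\in\mathcal W^*$ and use Lemma~\ref{lem:train}, the Lipschitz property and $\|w^*\|^2\le b$.

The function $h(\theta)=\langle\nabla L_0(\theta^*),\theta-\theta^*\rangle$ is nonnegative on $\Theta$, and $\cE=B(\cdot,\theta^*)+h$. Define $\wh\cE=\wh B(\cdot,\theta^*)+h$ and $g=\nabla\wh L_0(\theta^*)-\nabla L_0(\theta^*)$. Then
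\[
\wh L_0(\theta)-\wh L_0(\theta^*)=\wh\cE(\theta)+\langle g,\theta-\theta^*\rangle,\qquad
|\langle g,\theta-\theta^*\rangle|\le\|g\|^2+\tfrac12\wh\cE(\theta),
\]
where the inequality uses \eqref{eq:breg}. From $\wh L_0(\wh\theta)\le\wh L_0(\theta^\circ)$ we get $\wh\cE(\wh\theta)\le3\wh\cE(\theta^\circ)+4\|g\|^2$. Now $\E\|g\|^2\le1/m$, and $\theta^\circ$ is independent of the validation set. Hence
\begin{equation}\label{eq:loc}
\E\,\wh\cE(\wh\theta)\le16\tau,\qquad\E\|\wh\theta-\theta^*\|^2\le32\tau .
\end{equation}
Since $\cE(\wh\theta)\le\wh\cE(\wh\theta)+2T(\|\wh\theta-\theta^*\|^2)$ and $\tau\le T(\tau)$, Jensen's inequality proves the first claim.

\emph{Step 2: one center.} Fix $\theta'\in\Theta$ and $\rho>0$. For $\theta\in\Theta$ with $\|\theta-\theta^*\|\le\rho$, let
\[
A_\theta(z)=\big(B_z(\theta,\theta^*)-B_z(\theta,\theta')\big)_+ .
\]
Then $0\le A_\theta\le B_z(\theta,\theta^*)\le M:=2T(\rho^2)$ and $\E_0A_\theta\ge B(\theta,\theta^*)-B(\theta,\theta')$. The expression inside the positive part is \emph{affine} in $\theta$. Its slope has norm at most $2$, and it is nonpositive at $\theta^*$. Symmetrization and the contraction principle~\cite[Theorem~4.12]{lt} therefore give
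\[
\E\sup_\theta|(\E_0-\wh\E_0)A_\theta|\le8\rho/\sqrt m .
\]
We use the following form of Bousquet's inequality~\cite{bousquet}. For a separable class of functions with values in $[0,M]$ and variances at most $V$, the variable $Z=\sup_f|(\E_0-\wh\E_0)f|$ satisfies
\[
Z\le2\E Z+\sqrt{2Vu/m}+4Mu/(3m)\qquad\text{with probability at least }1-e^{-u}.
\]
Set $\eta=100(\rho/\sqrt m+Mu/m)$. As in~\cite{bbm}, apply the inequality to the functions $\eta A_\theta/\max\{\eta,\E_0A_\theta\}$, for which $V=M\eta$ is valid. It gives $Z\le\eta/2$, and hence $\E_0A_\theta\le2\wh\E_0A_\theta+\eta$ for all $\theta$. Adding $h\ge0$, we obtain, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:iso}
\cE(\theta)\le2\wh\cE(\theta)+B(\theta,\theta')+\eta\qquad\text{whenever }\|\theta-\theta^*\|\le\rho .
\end{equation}

\emph{Step 3: union bound.} Condition on the training data. Apply \eqref{eq:iso} to every $\theta'\in\cN$ and every radius $2^j/\sqrt m$, $j\ge1$, with $u=\log N+j+v$. The total failure probability is at most $e^{-v}$. Let $\rho=2^j/\sqrt m$ be the least such radius that is at least $\|\wh\theta-\theta^*\|$. Then $\E\rho^2\lesssim\tau$ by \eqref{eq:loc}. Also $\rho/\sqrt m\le\rho^2$ and
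\[
T(\rho^2)(j+v)/m\le\rho(j+v)/m\le2\rho^2+v^2/m^2 .
\]
So, with probability at least $1-e^{-v}$,
\[
\cE(\wh\theta)-2\wh\cE(\wh\theta)-\varepsilon-C\Big(\rho^2+T(\rho^2)\frac{\log N}m\Big)\le\frac{Cv^2}{m^2}.
\]
The left side does not depend on $v$, so its expectation is $O(m^{-2})$. Now use \eqref{eq:loc} and the concavity of $T$.
\end{proof}

We use two covers. The first comes from Maurey's sampling argument~\cite{pisier}.

\begin{lemma}\label{lem:maurey}
If $K\le m$, there is a set $\cN$ as in Lemma~\ref{lem:valid} with $\log N\le3K\log(em/K)$ and $\varepsilon\le2T(1/m)K/m$.
\end{lemma}
\begin{proof}
Let $s=\lceil m^3/K^2\rceil$ and $\cN=\{\wh\theta(w'):w'\in\Delta_K^1,\ sw'\in\mathbb Z^K\}$. Then $|\cN|\le\binom{s+K}K\le(em/K)^{3K}$. Given $w$, let $w'$ be the empirical distribution of $s$ independent draws from $w$. By \eqref{eq:pert},
\[
\E_{w'}\|\wh\theta(w')-\wh\theta(w)\|^2\le\E_{w'}\Big\|\sum_k(w_k'-w_k)\nabla\wh L_k(\wh\theta(w))\Big\|^2\le\frac1s .
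\]
Some $w'$ does at least as well as this mean. Thus \eqref{eq:breg} gives $\varepsilon\le2T(1/s)\le2T(1/m)K/m$.
\end{proof}

The second cover produces the exponent $2/3$. Nodes with small weights together act like a multiple of $L_0$. Replacing them by that multiple may move the minimizer, but only along a segment on which $L_0$ is almost affine.

\begin{lemma}\label{lem:cover}
Suppose the statistical distance is at most $G$. For every integer $d\ge1$ there is a deterministic set $\cN\subset\Theta$ with $\log|\cN|\lesssim d\log^2(2Km)$ such that
\[
\min_{\theta'\in\cN}B(\theta(w),\theta')\le\frac{2G}{\sqrt d}+\frac6m\qquad\text{for all }w\in\Delta_K^1 .
\]
\end{lemma}
\begin{proof}
Sort the weights into blocks of size $d$, as is done in sparse recovery~\cite{crt}. Let $\beta_j$ be the mass outside the $jd$ largest weights, so that $\beta_0=1$. Take the first $j\ge1$ with $\beta_j\le1/m$ or $\beta_j\ge\beta_{j-1}/2$. The mass halves at every earlier step, so $j\le\log_2(2m)$. Let $H$ index the $\min\{jd,K\}$ largest weights, and put $\beta=\beta_j$.

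Round $\beta$ and each $w_k$, $k\in H$, up to multiples $\tilde\beta$ and $\tilde w_k$ of $1/((K+1)m^2)$. Define
\[
Q=\sum_{k\in\cK}w_kL_k,\qquad Q'=\sum_{k\in H}\tilde w_kL_k+\tilde\beta L_0,\qquad\theta'=\argmin_\Theta Q' .
\]
Let $\cN$ contain all points $\theta'$ obtained in this way. Each $Q'$ is specified by at most $d\log_2(2m)+1$ pairs of an index and a grid value, which gives the bound on $|\cN|$. We have
\[
Q-Q'=\sum_{k\notin H}w_k(L_k-L_0)+R,\qquad\|\nabla R\|\le m^{-2}.
\]

If $\beta\le1/m$, then \eqref{eq:pert} gives $\|\theta(w)-\theta'\|\le3/m$, and so $B(\theta(w),\theta')\le6/m$.

Otherwise, every weight outside $H$ is at most $(\beta_{j-1}-\beta_j)/d\le\beta/d$. These weights have Euclidean norm at most $\beta/\sqrt d$, so $|\sum_{k\notin H}w_k(L_k-L_0)|\le\beta G/\sqrt d$ on $\Theta$. Therefore
\[
\beta B(\theta(w),\theta')\le Q'(\theta(w))-Q'(\theta')\le(Q'-Q)(\theta(w))-(Q'-Q)(\theta')\le\frac{2\beta G}{\sqrt d}+\frac2{m^2}.
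\]
The first inequality uses the optimality condition at $\theta'$, the convexity of each $L_k$ and $\tilde\beta\ge\beta$. The second uses the optimality of $\theta(w)$. Divide by $\beta>1/m$.
\end{proof}

\section{Proofs of the Main Theorems and the Corollary}\label{app:main}
Upper bounds are written in the normalization of Appendix~\ref{app:lemmas}. Note that $T(\tau)=\tau\chi_\tau$, and that $\chi_\tau=\bar\chi$ when $\tau=1/m$.

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:3}]
For $K>m$, use the first claim of Lemma~\ref{lem:valid}. For $K\le m$, combine its second claim with Lemma~\ref{lem:maurey}. In both cases $\E\,\cE(\wh\theta)\lesssim\tau+T(\tau)\varphi(K/m)$. This gives the upper bounds of both theorems.

For the lower bounds, use type I if $\tau=1/m$ and type II otherwise. Take
\[
\alpha=c_1\kappa\tau,\qquad d=\min\{\lfloor K/3\rfloor,\lfloor1/\tau\rfloor\},\qquad u=d\tau\le1,\qquad
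q=\big\lfloor16\min\{u^{-1/4},(\chi/C_0)^{1/2}\}\big\rfloor .
\]
The conditions of Proposition~\ref{prop:hard} hold. Put $\omega=\frac dm\log(e/u)$. Since $d/m\le u$, we have $\omega\le\min\{1,2\sqrt u\}$. If $u^{-1/4}\le(\chi/C_0)^{1/2}$, then $\log q\ge\frac14\log(e/u)$, so $p\ge\omega/32$. Otherwise $\chi<C_0u^{-1/2}$, so $\chi_\tau\omega\le2C_0$. In either case Proposition~\ref{prop:hard}(c) gives
\[
\E\,\cE(\wh\theta)\gtrsim\kappa\tau(1+\chi_\tau\omega).
\]
If $\tau=1/m$, then $d\asymp\min\{K,m\}$ and $\omega\asymp\varphi(K/m)$. This proves Theorem~\ref{thm:1}, and also Theorem~\ref{thm:3} for this value of $\tau$. If $\tau>1/m$ and $K\le1/\tau$, then $d\asymp K$, which gives the first lower bound of Theorem~\ref{thm:3}.

It remains to treat $\tau>1/m$ and $K\ge17^m/b$. Use type II with $d=m$, $q=16$ and $\alpha=c_1\kappa\tau$, but change the steering nodes: give each word $i$ its own $1/b$ nodes with $a=t^i$. There are enough nodes because $|\mathcal C|\le16^m$, and \eqref{eq:reach} still holds. The condition on $q^4d\tau$ was used only to bound $q^2\|a\|$, and now $\|a\|\le1$. So parts (a)--(c) of Proposition~\ref{prop:hard} hold with the same proofs. As $p\asymp1$, the risk is at least $c\kappa\tau\chi_\tau$.
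\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We combine three upper bounds. First, Proposition~\ref{prop:base}(ii) and $\|\wh w\|^2\le b$ give
\[
\E\,\cE(\wh\theta)\le2G\sqrt b+\E\Delta .
\]
Second, the upper bound of Theorem~\ref{thm:1} gives
\[
\E\,\cE(\wh\theta)\lesssim\frac{\log(em)}m\Big(1+\frac{\bar\chi\min\{K,m\}}m\Big).
\]
Third, let $d_0=(Gm^2/\bar\chi)^{2/3}$ and apply Lemma~\ref{lem:cover} with $d=\lceil d_0\rceil$. Because $B$ is $2$-Lipschitz in its first argument, that cover has $\varepsilon\le2G/\sqrt{d_0}+6/m+2\Delta$. Since $G/\sqrt{d_0}=\bar\chi d_0/m^2$ and $\bar\chi\le m$, Lemma~\ref{lem:valid} gives
\[
\E\,\cE(\wh\theta)\lesssim\frac{\log^2(2Km)}m\Big(1+\frac{\bar\chi d_0}m\Big)+\E\Delta .
\]
Take the least of the three bounds and apply Lemma~\ref{lem:train}.

For the lower bound, use type I with $q=16$ and any integer $1\le d\le\min\{K/3,m\}$. Then $\Lambda p\asymp\bar\chi d/m$ and $P\le\max\{d,2/b\}$. Take the largest $\alpha\le c_1\kappa/m$ for which the distance bound in Proposition~\ref{prop:hard}(d) is at most $G$. Part (c) yields
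\[
\cR'(G)\gtrsim\min\Big\{G\sqrt b,\ \frac G{\sqrt d},\ \frac\kappa m\Big(1+\frac{\bar\chi d}m\Big)\Big\}.
\]
If $\bar\chi K_G/m\le3$, the choice $d=1$ gives $\cR'(G)\gtrsim\Psi(G)$. Otherwise $K_G>3$, and we take $d=\lfloor K_G/3\rfloor\asymp K_G$. The definition of $K_G$ gives $G/\sqrt d\ge\kappa\bar\chi K_G/m^2$, so again $\cR'(G)\gtrsim\Psi(G)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
For the first statement, take the instance from the proof of Theorem~\ref{thm:1} and apply Propositions~\ref{prop:hard}(d) and~\ref{prop:base}(i).

For the second, let $w_-$ be the restriction of $w$ to $\cK\setminus\cJ$. Before scaling, append to $\theta$ a block $\zeta$ in the unit ball of $\mathbb R^{\cK\setminus\cJ}$. Add $\frac12\|\zeta\|^2$ to every loss, and also add $-\zeta_k/\sqrt b$ to the loss of each node $k\notin\cJ$. The inner problem separates, and its new block is $\zeta=w_-/\sqrt b$, which has norm at most one.

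Values and gradients change by at most $\sigma$, so Proposition~\ref{prop:hard}(a) persists after decreasing $c_1$. The right side of \eqref{eq:compare} grows by at most $1/2$. This leaves $\wh y\ge0.6-\delta>1/2$, so part (c) persists. The risk of equal weights grows by at most $\alpha/2\le1/m$.

Now $F(w)-\min F\ge\alpha\|w_-\|^2/(2b)=c_1\|w_-\|^2/4$. Move the mass $\beta=\|w_-\|_1$ onto $\cJ$ in proportion to the slacks $b-w_k$, whose sum is at least one. This respects the cap, and each node receives at most $\beta b$. Hence
\[
\Dist(w,\mathcal W^*)^2\le\|w_-\|^2+\beta^2b\le(1+Kb)\|w_-\|^2=7\|w_-\|^2 .
\]
So Assumption~\ref{as:3} holds with $r=2$ and $C_r=\sqrt{28/c_1}$.
\end{proof}

\section{Performance of Local Training and of Equal Weights}\label{app:base}
\begin{proposition}\label{prop:base}
Suppose Assumption~\ref{as:1} holds.
\begin{enumerate}
\item[(i)] The empirical minimizer on $N$ independent points from $p_0$ has expected excess risk at most $4\kappa/N$.
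\item[(ii)] If the statistical distance is at most $G$, then $\cE(\theta(w))\le2G\big(\sum_{k:\,p_k\ne p_0}w_k^2\big)^{1/2}$ for every $w$. Equal weights have expected excess risk at most $2G/\sqrt K+\kappa/\sqrt{nK}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is the stability bound of~\cite{ssss} for Lipschitz, strongly convex losses. For (ii), the optimality of $\theta(w)$ gives $\cE(\theta(w))\le2\max_\Theta|\sum_kw_k(L_k-L_0)|$, and the Cauchy--Schwarz inequality gives the first claim. For equal weights, add $\ell_0\,\E\|\wh\theta(w)-\theta(w)\|\le\kappa/\sqrt{nK}$, which follows from Lemma~\ref{lem:train}.
\end{proof}

\end{document}
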